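# The Iteration Cost of Decentralization in Learning Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of task iterations that decentralized learning model predictive control needs in the worst case. We consider $M$ identical single integrators with box input constraints and round collision buffers, enforced at sampling times, in obstacle-free space of dimension $d\in\{2,3\}$. Before each iteration, a coordinator may form clusters of at most $m$ agents and decouple them in any way that keeps the previous trajectories feasible. No agent's arrival time may increase. For every $m$ up to a constant fraction of $M$, we construct a task on which every such scheme needs $2^{\Omega(M/m^{1/d})}$ iterations to improve at all. Yet the initial plan can be deformed into an optimal one with fixed clearance, and a centralized controller needs one iteration. Conversely, if such a deformation exists, then $2^{O(M/m^{1/d})}$ iterations suffice for fixed task length, buffer size and clearance. For fully decentralized control the worst case is therefore $2^{\Theta(M)}$.

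## I. Introduction

This paper asks how many repetitions of a task a team needs when it learns without team-wide communication during execution. Learning Model Predictive Control (LMPC) [2] improves a demonstration by building its terminal set and terminal cost from earlier executions. Zhu, Stürz, Rosolia and Borrelli [1] decentralized it for minimum-time problems. Between iterations, their coordinator replaces the coupling constraints by local ones that the recorded trajectories satisfy. They prove feasibility, finite-time arrival and non-increasing arrival times. Their three-vehicle example settles after six iterations, about 4% above the centralized cost. One might hope that a better decomposition, or communication within small groups, would make such fast convergence a theorem.

Earlier analyses of LMPC concern monotonicity and the quality of the limit. Conditions for a fixed point to be optimal are given in [3], and in [4] for linear agents that communicate. A cooperative game version with non-increasing individual costs appears in [5]. We know of no published lower bound on the number of iterations of the scheme in [1]. Joint planning in groups of limited size is a common compromise in coalitional control [6] and in multi-agent path finding [7], so we include it in our model.

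The closest lower bounds come from reconfiguration. Moving many objects in a confined workspace is PSPACE-hard [8], [9], even for unit discs in a polygon with holes [10]. The solutions of a Boolean formula can be exponentially many flips apart [11]. These results concern continuous motion or single changes, and the geometric ones use walls. Here there are no walls, and a whole cluster may replace its trajectories at once.

Several of our tools are borrowed. Error-correcting codes were used to make reconfiguration robust in [12], [13]. Our certificates follow the signal logic of [9], and crossing rows of touching objects appear in [14], [10]. We also use the wire layout of [15] and the shifted grid of [16].

We make two contributions. First, we show that with clusters of size $m$, up to a constant fraction of $M$, no coordinator avoids $2^{\Omega(M/m^{1/d})}$ iterations. This holds for single integrators and a demonstration of three time steps, and a local minimum is not the cause. Second, we prove an upper bound whose exponent has the same order when task length, buffer size and clearance are fixed. Thus, in the plane, quadrupling the cluster size only halves the order of the exponent. As a by-product, deciding whether a fully decentralized scheme can ever improve is PSPACE-hard.

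## II. Preliminaries

### A. System Description

Let $d\in\{2,3\}$. Agent $i\in\{1,\dots,M\}$ has position $x_{i,t}\in\mathbb R^d$ and dynamics

$$x_{i,t+1}=x_{i,t}+u_{i,t},\qquad \|u_{i,t}\|_\infty\le4. \tag{1}$$

The number 4 only fixes the unit of length. As in the example of [1], the agents are coupled by

$$\|x_{i,t}-x_{j,t}\|_2\ge D,\qquad i\ne j,\quad t=0,1,2,\dots \tag{2}$$

There are no obstacles. The compact state constraints required in [1] can be taken to be a box so large that it is never active.

### B. Control Objective

A *task* gives each agent a start and a goal. A *plan* $\mathbf x$ is a joint trajectory from the starts to the goals that satisfies (1) and (2). The arrival time $T_i(\mathbf x)$ is the first time from which agent $i$ remains at its goal. The cost is $J(\mathbf x)=\max_iT_i(\mathbf x)$. An initial plan $\mathbf x^0$, the *demonstration*, is given.

A plan is *$\delta$-clear* if (2) holds with $D+\delta$ in place of $D$. It is *$\delta$-accessible* if it is joined to $\mathbf x^0$ by a continuous path of $\delta$-clear plans, all satisfying $T_i\le T_i(\mathbf x^0)$ for every $i$. No topological obstruction or narrow passage separates such a plan from the demonstration.

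### C. Decentralized LMPC with Clusters

**Definition 1.** An *$m$-run* is a sequence of plans $\mathbf x^0,\mathbf x^1,\dots$ such that, for every $q$:

1. $T_i(\mathbf x^{q+1})\le T_i(\mathbf x^q)$ for all $i$.
2. The agents can be partitioned into clusters of size at most $m$ so that (2) holds whenever each cluster follows either $\mathbf x^q$ or $\mathbf x^{q+1}$, independently of the other clusters.

The partition may depend on $q$.

The scheme of [1] produces 1-runs. Condition 1 is [1, Cor. 1]. For condition 2, the local constraints returned by [1, Alg. 1] hold on the safe sets, and these contain $x^q_{i,t}$. The next trajectories obey the same local constraints. By [1, Ass. 1], any combination of locally feasible states satisfies (2).

A lower bound for 1-runs therefore covers every decomposition, prediction horizon, safe-set window and tie-breaking rule in that scheme. In the same way, $m$-runs cover schemes that keep arrival times non-increasing and decompose the constraints, around the previous plan, only between clusters.

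**Remark 1.** The definition does not limit the coordinator's knowledge or computation. It does exclude a coordinator that discards the last trajectories and dictates an unrelated plan, which would be centralized planning.

## III. Problem Construction

We first build a Boolean formula whose solutions can be traversed only slowly, even when many variables change at once. We then turn it into a collision avoidance task.

### A. Local Formulas, Chains and Certificates

A *formula* is a conjunction of clauses with three literals each. Shorter clauses are padded by repetition, and clauses that contain a variable with both signs are dropped. A formula comes with an initial solution $\alpha^0$ and one extra *target clause*, which solutions need not satisfy. An *$m$-walk* is a sequence of solutions, starting at $\alpha^0$, in which consecutive terms differ in at most $m$ variables. It is *successful* if its last term satisfies the target clause.

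A formula is *$\kappa$-local on $A$ cells* if its variables and clauses, including the target, can be assigned to $A$ points of $\mathbb Z^d$ as follows. Each point receives at most $\kappa$ of them, and each clause is within $\ell_\infty$ distance 1 of its variables.

A *chain* consists of variables $v_1,\dots,v_\ell$ with the clauses $v_j\vee\neg v_{j+1}$. It is all zero if and only if $v_1=0$, and all one if and only if $v_\ell=1$. Its solutions are connected by single flips.

A *certificate* is obtained from a circuit with AND and OR gates of fan-in at most two and with negations only at the inputs. Any circuit takes this form after doubling its size. Introduce one variable per gate, with clauses saying that this variable implies the AND or OR of its inputs. The output variable is called the *flag*. Three facts are immediate.

- If the flag is 1, the circuit accepts.
- If all gate variables are 0, the clauses hold for every input. The certificate is then *cleared*.
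- If the circuit accepts, the flag can be *raised* from the cleared state by flipping the true gates in topological order. The reverse order clears it again.

### B. A Counter That Resists Large Jumps

Fix integers $n\ge4$ and $k\ge1$, and put $h=n^{d-1}$ and $B=2^h-1$.

Spielman [17] constructs binary codes of constant rate and constant relative distance whose encoding circuits have linear size. By padding the message, repeating the codeword and prefixing the message, we obtain a map

$$E:\{0,\dots,B\}\to\{0,1\}^{O(h)}$$

with three properties. The word $E(a)$ begins with the $h$ binary digits of $a$. Distinct words differ in more than $h$ places. A circuit with $O(h)$ gates computes $E$.

A *register* has one chain of length $n$ for each bit of a codeword. It *holds* $a$ if all its chains are constant and spell $E(a)$. This can be tested from the ends of the chains with $O(h)$ gates.

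The formula $\Phi_{n,k}$ has $k$ blocks. Block $j$ contains two registers $X_j,Y_j$ and a *phase chain* of length $n^d+1$. The block is *left* if the phase chain is all zero, *right* if it is all one, and *centered* otherwise. The first two conditions are single literals, written $\mathsf L_j$ and $\mathsf R_j$. The block also has five separate certificates, each with $O(h)$ gates.

| Flag | Certified statement |
|---|---|
| $F_j^X$ | $X_j$ holds a value |
| $F_j^Y$ | $Y_j$ holds a value |
| $F_j^{\approx}$ | both hold values, differing by at most 1 |
| $F_j^{0}$ | both hold $0$ |
| $F_j^{B}$ | both hold $B$ |

The first reads only $X_j$, and the second only $Y_j$. The remaining clauses are

$$\mathsf R_j\vee F_j^X,\qquad \mathsf L_j\vee F_j^Y,\qquad \mathsf L_j\vee\mathsf R_j\vee F_j^{\approx}\qquad(j\le k), \tag{3}$$

$$\neg\mathsf L_j\vee F^0_{j+1},\qquad \neg\mathsf R_j\vee F^B_{j+1}\qquad(j<k). \tag{4}$$

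By (3), a block counts by rewriting its two registers in turn. By (4), each turn makes the next block count through its whole range.

A block is *at rest* if it is centered, its first three flags are raised, and its last two certificates are cleared. In $\alpha^0$, all blocks are at rest and all registers hold 0. The target clause is $F_1^B$.

### C. The Multi-Vehicle Collision Avoidance Task

Let $\Phi$ be any $\kappa$-local formula on $A$ cells. In this construction and its analysis, implied constants depend only on $\kappa$. Let $L$ be a sufficiently large integer, also depending only on $\kappa$, and set

$$\delta=L^{-2},\qquad D=L-2\delta,\qquad \gamma=4/L.$$

Each agent is specified by a *rest position* $c_i$ and a *nominal velocity* $w_i$ with $3\le\|w_i\|_\infty\le4$. Its start is $c_i-w_i$ and its goal is $c_i+w_i$, so it needs at least two steps. By (1), its two-step trajectories are exactly those with

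$$x_{i,1}=c_i+\xi_i,\qquad |\xi_i^{(a)}|\le4-|w_i^{(a)}|\quad(a=1,\dots,d). \tag{5}$$

Deadlines will thus play the role of walls. A *slider* with direction $e\in\{\pm e_1,\dots,\pm e_d\}$ is an agent with $w_i\cdot e=3$ whose other velocity components are $\pm4$. For a slider, (5) says that $\xi_i=\lambda_ie$ with $|\lambda_i|\le1$.

**Drawing.** For each variable, take a directed tree containing a path called the trunk. Paths lead from the positive occurrences of the variable to the start of the trunk, merging two at a time. Paths lead from the end of the trunk to the negative occurrences, splitting in two at a time. Occurrences in the target clause are included.

Draw the trees along the edges of an integer grid, subject to the following rules.

- The three occurrences in a clause are consecutive grid points on a line parallel to $e_1$. The tree edge at each of them has direction $e_2$.
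- At a split or merge, the two branches are perpendicular to the stem and lie on opposite sides of it.
- Paths otherwise meet only where two straight runs cross at a right angle.

Each variable has $O(1)$ occurrences, all in neighboring cells. We can therefore color the clauses, nodes and edges with $O(1)$ colors so that objects in nearby cells differ, and subdivide each cell to reserve separate grid lines for each color. This gives a drawing with $O(A)$ grid points in which every tree has length $O(1)$. Scale the grid spacing to $100L$.

**Agents at grid points.** There are four cases.

1. *Straight run or end of a trunk.* Place one slider with the direction of the run. One such slider on each trunk is the *master* of its variable.
2. *Crossing of directions $e,e'$.* Place one agent with $w\cdot e=w\cdot e'=3$, and with remaining velocity component 4 if $d=3$. Its displacement is $\lambda e+\lambda'e'$ with $|\lambda|,|\lambda'|\le1$. Each run uses one of these coordinates.
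3. *Bend, split or merge.* Place a slider with the direction $e$ of the stem. At a bend, the stem is the incoming edge. For each branch, with direction $e'$, add a slider at offset $\pm L(e+e')/\sqrt2$, taking the minus sign only at a merge. Its velocity is that of the stem with the components along $e$ and $e'$ exchanged.
4. *Clause.* Place a *row* of agents $0,\dots,202$ along $e_1$ with spacing $L$, so that the *inputs* $1,101,201$ lie at the three grid points. Then shift agent 202 by $-\gamma e_1$. Shift each input by $e_2$ if its literal is positive and by $-e_2$ if it is negative.

The velocities in a row are as follows, with third component 4 if $d=3$.

| Agents | Velocity | Displacement allowed by (5) |
|---|---|---|
| ends $0,202$ | $(4,-4)$ | none |
| inputs | $(4-\gamma,\,3)$ | $[-\gamma,\gamma]\times[-1,1]$ |
| all others | $(4-\gamma,\,-4)$ | $[-\gamma,\gamma]\times\{0\}$ |

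For an input, $\lambda$ denotes its displacement along $e_2$. Its distance from the axis of the row at time 1 is

$$s=1+\lambda\ \ \text{(positive literal)},\qquad s=1-\lambda\ \ \text{(negative literal)}. \tag{6}$$

**Agents on grid edges.** A drawn grid edge with direction $e$ must join an agent $i$ to an agent $j$, each within distance $L$ of its grid point. The points $c_i+Le$ and $c_j-Le$ are at some distance $\ell\ge96L$. Join them by $\lceil\ell/L\rceil$ chords of length $L$ on a circular arc or a straight segment. At the endpoints of the chords, place sliders with direction $e$ and a common velocity. The polygon is longer than $\ell$ by a factor of at most $97/96$. So its chords are within $20^\circ$ of $e$, and it stays within $10L$ of the grid edge.

Call two consecutive agents $i\to j$ along a tree a *wire contact*. In all cases above, $c_j-c_i=L\nu$ for a unit vector $\nu$, and

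$$\nu\cdot(w_j-w_i)=0,\qquad \nu\cdot(\xi_j-\xi_i)=\rho\,(\lambda_j-\lambda_i),\qquad \rho\in[1/\sqrt2,\,1]. \tag{7}$$

Apart from wire contacts and neighbors in a row, rest positions are at least $1.4L$ apart. The closest cases are the right angles at crossings, forks and inputs. Such pairs cannot collide while both agents are within distance 7 of their rest positions.

Agent 0 of the target row is the *runner*. It alone will take three steps in the demonstration.

## IV. Properties of the Construction and Iteration Bounds

We first analyze the counter and the task separately. We then combine them into the lower bound and show that its exponent has the right order.

**Proposition 1.** *The formula $\Phi_{n,k}$ has the following properties.*

1. *It can be laid out to be $\kappa$-local on $kn^d$ cells, for an absolute constant $\kappa$.*
2. *It has a successful 1-walk.*
3. *Every successful $n^d$-walk has at least $2^{(h-2)k}$ steps.*

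*Proof.* 1) Give each block a cube of $n^d$ cells, and put the cubes in a line. The floor of a cube has $h$ cells. Fold each register chain inside a vertical column, with both ends on the floor and $O(1)$ chains per column. Run the phase chain out and back along a path through the cube, so that both ends are in one floor cell.

By adding identity gates, we may assume that the circuits have bounded fan-out. Put $O(1)$ gates in each floor cell. Replace each circuit wire by a string of identity gates that climbs to some level, travels within that level, and descends. Each column then carries $O(1)$ vertical parts.

For $d=2$ there are $O(n)$ wires, so $O(1)$ per level suffice. For $d=3$, a wire travels first along $e_1$ and then along $e_2$. It uses one line determined by its source and one determined by its destination. Each line is wanted by $O(n)$ wires. Greedy coloring gives $O(n)$ colors such that wires of the same color share no line, and we put $O(1)$ colors on each level.

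Finally, $O(1)$ further strings per block carry the flags to the clauses (3) and (4). Identity gates do not affect the three properties of certificates.

2) Suppose that all blocks are at rest. We claim that the values $(a,b)$ of block $j$ can be changed to any pair with $|a-b|\le1$ by single flips, leaving earlier blocks untouched and all blocks at rest. We use downward induction on $j$. To replace $b$ by $b'$ with $|a-b'|\le1$, proceed as follows.

- Bring block $j+1$ to $(0,0)$ and raise $F^0_{j+1}$.
- Make block $j$ left, and clear the certificates of $F^Y_j$ and $F_j^\approx$.
- Rewrite $Y_j$ chain by chain, and raise these two flags again.
- Center block $j$ and clear the certificate of $F^0_{j+1}$.

For $j=k$, omit the operations on block $j+1$. The flags $F_j^0$ and $F_j^B$ are not needed, since block $j-1$, if it exists, is centered. To replace $a$, use $(B,B)$ and make the block right. These two operations connect all admissible pairs, which proves the claim. Now bring block 1 to $(B,B)$ and raise $F_1^B$.

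3) Register states that hold different values differ in more than $hn=n^d$ variables. So a register that holds a value in two consecutive terms of the walk holds the same value in both. Also, no block changes between left and right in one step.

Let $v_j$ be the value of $Y_j$ when block $j$ is right, and the value of $X_j$ otherwise. By (3), it is always defined. Call an interval of the walk a *sweep* of block $j$ if $v_j$ takes both values $0$ and $B$ in it. Call it a *swing* if the block is left at one term and right at another.

On an interval that is not a swing, $v_j$ varies by at most 2. Indeed, if the block is never right, then $X_j$ holds a fixed value, which equals $v_j$. If it is never left, then $Y_j$ holds a fixed value, and $v_j$ stays within 1 of it by (3).

Take a sweep and shorten it so that $v_j$ equals $0$ and $B$ at its two ends. Cut it greedily into $K$ swings, each ending as early as possible, and a remainder that is not a swing. Consecutive pieces share an endpoint. Each swing consists of an interval that is not a swing followed by a single step, which is not a swing either. Hence $2^h-1\le4K+2$, and so $K\ge2^{h-2}$.

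By (4), a swing of block $j<k$ is a sweep of block $j+1$. A successful walk is a sweep of block 1. It therefore contains $2^{(h-2)k}$ swings of block $k$, no two of which share a step. ∎

**Proposition 2.** *The task built from a $\kappa$-local formula $\Phi$ on $A$ cells has $O(A)$ agents. It has a demonstration $\mathbf x^0$ in which the runner arrives at time 3 and all other agents at time 2. Read a variable as true when its master has $\lambda>0$. Then $\mathbf x^0$ reads as $\alpha^0$, and the following hold.*

1. *Every plan with $T_i\le T_i(\mathbf x^0)$ for all $i$ reads as a solution of $\Phi$. If its cost is 2, the target clause holds as well.*
2. *If $\Phi$ has a successful 1-walk, then a plan of cost 2 is $\delta$-accessible.*

*Proof.* There are $O(1)$ agents per grid point and per grid edge, which gives the count.

*Proof of 1).* All agents except possibly the runner satisfy (5). At a wire contact, expanding $\|L\nu+\xi_j-\xi_i\|^2\ge D^2$ and using (7) gives $\lambda_j\ge\lambda_i-O(1/L)$. Every tree has $O(1)$ contacts, so

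$$\lambda_{\text{positive input}}-O(1/L)\ \le\ \lambda_{\text{master}}\ \le\ \lambda_{\text{negative input}}+O(1/L). \tag{8}$$

Consider a row in which all agents satisfy (5). Its 202 gaps, measured along $e_1$, are positive and sum to $202L-\gamma$. Each of the two gaps beside an input is at least

$$\sqrt{D^2-s^2}=L-\frac{s^2}{2L}-O(L^{-2}).$$

All other gaps are at least $L-O(L^{-2})$. Summing and multiplying by $L$ gives

$$s_1^2+s_2^2+s_3^2\ge4-O(1/L).$$

Since $3\cdot1.1^2<4$, some input has $s>1.1$ when $L$ is large. By (6) and (8), its literal is true. This applies to every clause of $\Phi$, and also to the target clause if the runner arrives at time 2.

*The demonstration and proof of 2).* We construct plans in which all distances are at least $L$. These plans are $\delta$-clear. All agents will stay within distance 7 of their rest positions, so only wire contacts and row neighbors need checking.

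Consider first the starts and the goals. By (7), a wire contact has separation exactly $L$ along $\nu$. Neighbors in a row, other than the ends, have separation $L$ along $e_1$. An end and its neighboring input have separation at least $L-2\gamma$ along $e_1$ and at least 6 along $e_2$. This suffices because $(L-8/L)^2+36>L^2$.

For time 1, identify true with $1$ and false with $-1$. Let $z$ be a solution of $\Phi$, or a point on the segment between two solutions that differ by one flip. Give all agents on the tree of a variable $v$ the coordinate $\lambda=z_v$. By (7), all wire contacts have separation $L$ along $\nu$.

Each clause of $\Phi$ has a literal that is true throughout the segment, so its row has an input with $s=2$. For each of the six gaps beside an input, put

$$\sigma=L-\sqrt{L^2-s^2}\ \ge\ s^2/(2L).$$

The sum $\Sigma$ of these six numbers is at least $4/L=\gamma$. Make each such gap $L-\gamma\sigma/\Sigma$, and make all other gaps $L$. The total is $202L-\gamma$, as required, and neighbors are at distance at least $L$. The displacements along $e_1$ lie in $[-\gamma,0]$ and depend continuously on $z$.

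In the target row, displace agents $1,\dots,201$ by $-\gamma$ along $e_1$. Let the runner, with rest position $c$ and velocity $w$, follow

$$c-w,\quad c-\theta w,\quad c+(1-\theta)w,\quad c+w \tag{9}$$

at times $0,1,2,3$, with $\theta=1$. At times 1 and 2, its gap to agent 1 exceeds $L$. Taking $z=\alpha^0$ defines $\mathbf x^0$.

Now move $z$ continuously along a successful 1-walk. At its end the target clause holds, so the rule with the numbers $\sigma$ applies to the target row too. Move agents $1,\dots,201$ of that row linearly to the displacements given by this rule. With $z$ fixed, the gap conditions are linear, so they hold throughout.

Finally, decrease $\theta$ to 0. The trajectory (9) satisfies (1) for all $\theta\in[0,1]$. For $\theta=0$, the vector $r$ from the runner to agent 1, at time 1 or 2, has $\|r\|\ge L$ and $r\cdot w\ge4(L-2\gamma)-32>0$. Hence $\|r+\theta w\|\ge L$ for all $\theta\ge0$. The final plan has cost 2. ∎

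**Theorem 1 (lower bound).** *Let $d\in\{2,3\}$. There are constants $D,\delta,c,C>0$ such that, for all $m\ge1$ and $M\ge Cm$, some task for $M$ agents (1)–(2) and some demonstration of cost 3 have the following properties.*

1. *The optimal cost is 2, and an optimal plan is $\delta$-accessible.*
2. *Centralized LMPC with horizon $N\ge2$, solved exactly, attains cost 2 in its first iteration.*
3. *Every $m$-run has $J(\mathbf x^q)=3$ for all $q\le2^{cM/m^{1/d}}$.*

*Proof.* Put $n=\max\{4,\lceil m^{1/d}\rceil\}$, so that $m\le n^d$ and $n\le4m^{1/d}$. By Propositions 1 and 2, the task built from $\Phi_{n,k}$ has at most $C_0kn^d$ agents. The constants $C_0$, $D$ and $\delta$ are absolute because $\kappa$ is.

Choose $k=\lfloor M/(C_0n^d)\rfloor$, which is at least 1 if $C\ge64C_0$. Add distant agents that start at their goals, to bring the number to exactly $M$.

Statement 1) follows from part 2) of both propositions, since no agent of the construction can arrive in one step. Statement 2) holds because the joint goal lies in the centralized safe set and can be reached within the horizon.

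For 3), suppose that $J(\mathbf x^q)=2$. In each iteration, switch the clusters from their old trajectories to their new ones, one cluster at a time. By Definition 1, every intermediate joint trajectory is a plan with $T_i\le T_i(\mathbf x^0)$. Each switch moves at most $m$ masters. By Proposition 2, these plans read as a successful $m$-walk with at most $qM$ steps. Since $h\ge4$, Proposition 1 gives

$$\log_2(qM)\ \ge\ (h-2)k\ \ge\ \frac{n^{d-1}}2\cdot\frac M{2C_0n^d}\ \ge\ \frac M{16C_0m^{1/d}}.$$

We have $M/m^{1/d}\ge\sqrt M$. So for $C$ large, $\log_2M$ is less than half of the right-hand side. This proves 3) with $c=1/(32C_0)$. ∎

**Remark 2.** Separating hyperplanes can reach the optimum of this task eventually. For a $\delta$-clear plan, take the maximum-margin hyperplanes between simultaneous positions and retract them by $D/2$. Each agent is left a ball of radius $\delta/2$ around its previous position. With $N\ge3$ and suitable choices among equally fast trajectories, the agents can follow the deformation of Proposition 2 in small steps until the runner improves.

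**Remark 3.** A variant covers schemes that only keep $J$ from increasing, in place of condition 1 of Definition 1. Move the runner's goal to its rest position. The demonstration then has cost 2, so $J\le2$ already forces (5) on all other agents. The same proof gives the same lower bound on the number of iterations before any agent arrives earlier than it did in the demonstration.

**Theorem 2 (upper bound).** *Let $d\in\{2,3\}$ and $D,\delta>0$. Consider any task for $M$ agents (1)–(2), a demonstration of cost $T$, and a $\delta$-accessible plan $\mathbf x^*$. For every $m\ge1$, some $m$-run reaches $\mathbf x^*$ within $2^{C'M/m^{1/d}}$ iterations, where $C'$ depends only on $D$, $\delta$ and $T$.*

*Proof.* Let $\ell=\lfloor m^{1/d}\rfloor$. Tile space by half-open cubes of side $\ell D/2$, and cluster the agents by the tile containing their start. A cube of side $D/2$ contains at most one start, so each cluster has at most $m$ agents.

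In any plan of cost at most $T$, each agent stays within $\ell_\infty$ distance $4T$ of its start. Let $S$ be the set of agents whose start is within $\ell_\infty$ distance $D+8T$ of another tile. Agents in different clusters can collide only if both belong to $S$. Averaging over translations of the tiling gives one for which

$$|S|\le\frac{2d(D+8T)}{\ell D/2}\,M\le8d\Big(1+\frac{8T}D\Big)\frac M{m^{1/d}}. \tag{10}$$

Divide the region reachable by each agent into at most $K$ sets of diameter at most $\delta/8$, where $K$ depends only on $T$ and $\delta$. The *signature* of a plan records which set contains $x_{i,t}$, for $i\in S$ and $1\le t\le T$. There are at most $K^{T|S|}$ signatures.

Sample the deformation as $\mathbf y^0=\mathbf x^0,\dots,\mathbf y^P=\mathbf x^*$, so finely that no position moves by more than $\delta/8$ between samples. Starting from $\mathbf y^0$, select a subsequence by the following rule. From $\mathbf y^a$, find the last index $b$ with the same signature and jump to $\mathbf y^{\min\{b+1,P\}}$. The plans from which we jump have distinct signatures, so there are at most $K^{T|S|}$ jumps. Each jump moves the agents of $S$ by at most $\delta/4$.

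To keep arrival times monotone, replace every selected plan $\mathbf y$ other than the first and last by $(1-\varepsilon)\mathbf y+\varepsilon\mathbf x^0$. This preserves (1). Choose $\varepsilon>0$ so small that no position moves by more than $\delta/8$. By avoiding finitely many values of $\varepsilon$, we also ensure that no agent with $T_i(\mathbf x^0)>0$ is at its goal at time $T_i(\mathbf x^0)-1$. Arrival times then equal $T_i(\mathbf x^0)$ until the last jump, and do not increase at that jump.

The resulting plans are $3\delta/4$-clear, and consecutive ones differ by at most $\delta/2$ on $S$. Let each cluster follow either of two consecutive plans. Agents in the same cluster follow the same plan, so they do not collide. Two agents of $S$ are at distance at least $D+\delta/4$. No other pair can collide. The sequence is therefore an $m$-run, and (10) bounds its length. ∎

Theorem 2 counts iterations only. It does not provide an efficient coordinator, and the next result indicates why.

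**Corollary 1.** *For $d=2$ and suitable constants $D,\delta$, it is PSPACE-hard to distinguish the following cases, given a rational task and a rational demonstration of cost 3: a plan of cost 2 is $\delta$-accessible, or every 1-run has cost 3 forever.*

*Proof.* Deciding whether two solutions $\alpha,\beta$ of a 3-CNF formula are joined by single flips through solutions is PSPACE-complete [11]. Replace each occurrence of a literal by the flag of a certificate for that literal. As the target, take the flag of a certificate that the assignment equals $\beta$. Start at $\alpha$, with the flags of the true literals raised and all other certificates cleared. Routing each wire on its own grid lines, as a string of identity gates, makes the formula $O(1)$-local on polynomially many cells.

A successful 1-walk projects to a flip path from $\alpha$ to $\beta$. Conversely, a flip path lifts. To flip a variable, clear the certificates of its literals, flip it, and raise those that are now true. Each clause keeps another true literal meanwhile. At $\beta$, raise the target flag. Proposition 2, with the switching argument of Theorem 1, gives the two cases.

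The task uses finitely many local arrangements of agents. We can therefore round all rest positions to rational points within distance $\delta/2$ in polynomial time. The displacements in the demonstration are already rational. The deformation keeps distances at least $L-\delta=D+\delta$, and the proof of Proposition 2, part 1), absorbs errors of order $L^{-2}$. ∎

## V. Conclusion

We have shown that the monotonicity guarantee of decentralized LMPC cannot be strengthened to a subexponential bound on the number of iterations by any choice of constraint decomposition. For single integrators with round buffers, fixed task length and a fixed clearance, the worst-case number of iterations to an accessible optimum is $2^{\Theta(M/m^{1/d})}$, for the buffer size and clearance of Theorem 1 and clusters of size $m\le M/C$. In the plane this ranges from $2^{\Theta(M)}$ without communication to $2^{\Theta(\sqrt M)}$ when a small constant fraction of the team plans jointly.

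These are worst-case statements. The constants are large, the vehicles are densely packed, and the cost ratio is $3/2$. The clause rows also use the fact that, as in [1], collisions are checked at sampling times. The range $M/C<m<M$, the optimal dependence on the task length, and continuous-time collision constraints remain open.

## References

[1] E. L. Zhu, Y. R. Stürz, U. Rosolia, and F. Borrelli, "Trajectory optimization for nonlinear multi-agent systems using decentralized learning model predictive control," arXiv:2004.01298, 2020.

[2] U. Rosolia and F. Borrelli, "Learning model predictive control for iterative tasks. A data-driven control framework," *IEEE Trans. Autom. Control*, 2018.

[3] U. Rosolia, Y. Lian, E. T. Maddalena, G. Ferrari-Trecate, and C. N. Jones, "On the optimality and convergence properties of the iterative learning model predictive controller," arXiv:2010.15153, 2020.

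[4] Y. R. Stürz, E. L. Zhu, U. Rosolia, K. H. Johansson, and F. Borrelli, "Distributed learning model predictive control for linear systems," arXiv:2006.13406, 2020.

[5] M. Pustilnik and F. Borrelli, "Learning dynamic games for cooperative iterative tasks," arXiv:2610.28901, 2026.

[6] F. Fele, J. M. Maestre, and E. F. Camacho, "Coalitional control: Cooperative game theory and control," *IEEE Control Syst. Mag.*, 2017.

[7] J. Li, Z. Chen, D. Harabor, P. J. Stuckey, and S. Koenig, "Anytime multi-agent path finding via large neighborhood search," in *Proc. IJCAI*, 2021.

[8] J. E. Hopcroft, J. T. Schwartz, and M. Sharir, "On the complexity of motion planning for multiple independent objects; PSPACE-hardness of the 'warehouseman's problem'," *Int. J. Robot. Res.*, 1984.

[9] R. A. Hearn and E. D. Demaine, "PSPACE-completeness of sliding-block puzzles and other problems through the nondeterministic constraint logic model of computation," *Theor. Comput. Sci.*, 2005.

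[10] M. Abrahamsen, K. Buchin, M. Buchin, L. Kleist, M. Löffler, L. Schlipf, A. Schulz, and J. Stade, "Reconfiguration of unit squares and disks: PSPACE-hardness in simple settings," in *Proc. SoCG*, 2025.

[11] P. Gopalan, P. G. Kolaitis, E. Maneva, and C. H. Papadimitriou, "The connectivity of Boolean satisfiability: Computational and structural dichotomies," *SIAM J. Comput.*, 2009.

[12] S. Hirahara and N. Ohsaka, "Probabilistically checkable reconfiguration proofs and inapproximability of reconfiguration problems," in *Proc. STOC*, 2024.

[13] Karthik C. S. and P. Manurangsi, "On inapproximability of reconfiguration problems: PSPACE-hardness and some tight NP-hardness results," preprint, 2023.

[14] M. Abrahamsen and J. Stade, "Hardness of packing, covering and partitioning simple polygons with unit squares," in *Proc. FOCS*, 2024.

[15] A. N. Kolmogorov and Ya. M. Barzdin, "On the realization of networks in three-dimensional space," *Problemy Kibernetiki*, 1967.

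[16] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, 1985.

[17] D. A. Spielman, "Linear-time encodable and decodable error-correcting codes," *IEEE Trans. Inf. Theory*, 1996.
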